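\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathsf{T}}

\title{\bf The Exact Stepsize Threshold for TD($\lambda$):\\ A Pathwise Perspective on Mean Square Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference (TD) learning with a constant stepsize is useful only when that stepsize keeps it stable. For TD(0) with linear function approximation and Markovian sampling, Guo and Hu gave a sufficient stepsize bound that depends on the transition matrix and the features. We characterize the exact instance-independent threshold $\alpha^*(\gamma,\lambda)$ of the standard TD($\lambda$) method, for every discount factor $\gamma\in(0,1)$ and every $\lambda\in[0,1]$. Below the threshold, for every finite ergodic chain and all features in the unit ball, every moment of the error converges exponentially to its stationary value. Above it, some instance diverges almost surely. The threshold is the value of a variational problem for two tridiagonal quadratic forms. It always lies between $1/2$ and $8$ times $(1-\gamma)^{1/2}(1-\gamma\lambda)^{3/2}$. By solving a family of $2\times2$ linear matrix inequalities, we show that the leading constant is $3\sqrt3/2$ when $\gamma\lambda\to1$ with $1-\gamma\le0.39(1-\gamma\lambda)$.
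\end{abstract}

\section{Introduction}

Viewing an iterative algorithm as a dynamical system turns questions about its parameters into questions about stability. This view is well established in optimization \cite{lessard}, and it has been carried over to reinforcement learning. Hu and Syed \cite{husyed} modeled temporal difference (TD) learning as a Markovian jump linear system (MJLS). Guo and Hu \cite[Theorem~3]{guohu} then solved the semidefinite program (SDP) for mean square stability of this MJLS. They obtained an explicit bound on the stepsize of TD(0), below which the mean square error converges exponentially to its stationary value. Evaluating their bound requires the transition probabilities, which a model-free method does not have.

TD(0) is one member of the family TD($\lambda$) \cite{sutton,tvr}, which uses an eligibility trace to update many past predictions at once. The finite time analysis of TD($\lambda$) in \cite{bhandari} adds a projection. Without projection, the constant stepsize conditions for Markovian linear stochastic approximation in \cite{srikant,durmus,huo} involve both the mixing of the chain and the conditioning of the mean dynamics. Later work weakens this dependence for TD(0) by assuming independent samples or dropping data \cite{patil,samsonov,kobeissi}, or by letting the stepsize decay \cite{li,lee}. Traces are known to make the method more sensitive to its stepsize, and this has motivated modified algorithms \cite{tamar,seijen}. To our knowledge, the literature does not say which constant stepsizes make the unmodified TD($\lambda$) method stable on every instance.

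In this paper we answer that question for all $\gamma$ and $\lambda$. Along any sequence of features, we express the change in the squared norm of the state through two tridiagonal quadratic forms that do not involve the stepsize. The worst ratio of these forms is the exact threshold $\alpha^*(\gamma,\lambda)$. We then prove
\[
\tfrac12\sqrt{(1-\gamma)(1-\gamma\lambda)^3}\;\le\;\alpha^*(\gamma,\lambda)\;\le\;8\sqrt{(1-\gamma)(1-\gamma\lambda)^3},
\]
and we use linear matrix inequalities (LMIs) to identify the leading constant for long traces.

Several ideas that we use come from earlier work. Schapire and Warmuth \cite{schapire} analyzed TD learning on arbitrary sequences, and proved loss bounds for a modified version of TD($\lambda$). Pathwise energy arguments are also classical in adaptive filtering \cite{hassibi}. Our change of variables is a version of the equivalence between the forward and backward views of TD($\lambda$) \cite{sutton,seijen}. One of our two quadratic forms is a pathwise analogue of the combination of Dirichlet and $L^2$ norms in \cite{ollivier}.

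\section{Preliminaries and Problem Formulation}

\subsection{Notation}
The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector, the spectral norm of a matrix, or the norm of a real sequence in $\ell^2=\ell^2(\Z)$. Sums without limits run over $k\in\Z$. For $\gamma\in(0,1)$ and $\lambda\in[0,1]$, we write
\[
\beta=\gamma\lambda,\qquad \eta=1-\gamma,\qquad h=1-\beta,\qquad \mu=\sqrt{\eta h}.
\]
Thus $0<\eta\le\mu\le h\le1$ and $\mu h=(1-\gamma)^{1/2}(1-\gamma\lambda)^{3/2}$. We use the convention $0^0=1$.

\subsection{TD($\lambda$) with Linear Function Approximation}
A fixed policy $\pi$ induces a Markov chain $\{s_k\}$ on a finite set $\mathcal S$ and a reward function $R:\mathcal S\to\R$. Given features $\phi:\mathcal S\to\R^d$ and a stepsize $\alpha>0$, TD($\lambda$) iterates as
\begin{equation}\label{eq:td}
e_k=\beta e_{k-1}+\phi(s_k),\qquad \theta_{k+1}=H_k\theta_k+\alpha R(s_k)e_k,
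\end{equation}
where $H_k=I-\alpha e_k(\phi(s_k)-\gamma\phi(s_{k+1}))^\tp$. The usual initial trace is $e_{-1}=0$. We allow any $e_{-1}$ with $\norm{e_{-1}}\le1/h$. An \emph{instance} is a chain, a reward function, and a feature map that satisfy the following assumption.

\begin{assumption}\label{as:1}
The chain $\{s_k\}$ is irreducible and aperiodic. The vectors $\phi(s)$ span $\R^d$, and $\norm{\phi(s)}\le1$ for all $s$.
\end{assumption}

The norm bound only fixes the units of $\alpha$. For general features, our results apply to $\alpha\max_s\norm{\phi(s)}^2$. The spanning condition is necessary for the Hurwitz assumption in \cite{guohu}. Under Assumption~\ref{as:1} we have $\norm{e_k}\le1/h$ for all $k$. We denote the solution of the projected Bellman equation of TD($\lambda$) by $\theta_\pi$.

Let $\Phi_{k,j}=H_{k-1}\cdots H_j$, with $\Phi_{j,j}=I$. We call \eqref{eq:td} \emph{mean square stable} (MSS) if $\E\norm{\Phi_{k,0}}^2$ decays exponentially, uniformly in $(s_0,e_{-1})$. For $\lambda=0$, this is equivalent to the notion used in \cite{guohu}.

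\subsection{Main Objective: One Stepsize for All Instances}
Our objective is to find the stepsizes for which \eqref{eq:td} is MSS on every instance, with no restriction on $|\mathcal S|$, $d$, the mixing time, or the feature covariance. Table~\ref{tab} lists the results.

\begin{table}[h]
\centering
\caption{The stability threshold of TD($\lambda$)}\label{tab}
\smallskip
\begin{tabular}{c|c|c}
\hline
Parameters & Threshold $\alpha^*$ & Statement\\
\hline
all $\gamma,\lambda$ & given exactly by \eqref{eq:star} & Theorem \ref{th:exact}\\
all $\gamma,\lambda$ & between $\mu h/2$ and $8\mu h$ & Theorem \ref{th:order}\\
all $\gamma,\lambda$ & limit of finite programs, with explicit error & Proposition \ref{pr:finite}\\
$\eta\le(12/19)^2h$ & $(3\sqrt3/2+O(h))\,\mu h$ & Theorem \ref{th:const}\\
\hline
\end{tabular}
\end{table}

\section{Stability Analysis of TD($\lambda$)}

\subsection{Quadratic Forms and an Energy Identity}
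Call $p=(p_k)_{k\in\Z}$ \emph{admissible} if its terms lie in the unit ball of some Euclidean space. For such a sequence, define
\[
e_k=\sum_{j\ge0}\beta^jp_{k-j},\qquad r_k=p_{k+1}^\tp e_k,\qquad b_k=\gamma r_k-\beta r_{k-1}.
\]
Then $|r_k|\le1/h$ and $|b_k|\le(\gamma+\beta)/h$. For $f\in\ell^2$, define
\begin{equation}\label{eq:filters}
g_k=f_k-f_{k-1},\qquad y_k=f_k-\gamma f_{k-1},\qquad \delta_k=y_k-\beta y_{k+1}.
\end{equation}
The map $f\mapsto\delta$ has a bounded inverse on $\ell^2$, given by $y_k=\sum_{j\ge0}\beta^j\delta_{k+j}$ and $f_k=\sum_{j\ge0}\gamma^jy_{k-j}$. Our two quadratic forms are
\[
D(f)=\sum\big[(\gamma+\beta)g_k^2+2\mu^2f_k^2\big],\qquad
Q_p(f)=\sum\big[\norm{p_k}^2y_k^2-2b_kf_ky_k\big].
\]
We define $\alpha^*=\alpha^*(\gamma,\lambda)$ by
\begin{equation}\label{eq:star}
\frac1{\alpha^*}=\sup\left\{\frac{Q_p(f)}{D(f)}\;:\;p\text{ admissible},\ 0\ne f\in\ell^2\right\}.
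\end{equation}
The supremum is finite because $Q_p$ has uniformly bounded coefficients. It is positive, as one sees by taking $p$ and $f$ supported on the same single index.

Expanding \eqref{eq:filters} gives $D(f)=2\sum f_k\delta_k$ and $\norm y^2=\gamma\norm g^2+\eta^2\norm f^2$. Since $(1+\lambda)\eta^2\le2\mu^2$ and $\norm\delta\le(1+\beta)\norm y$, we obtain
\begin{equation}\label{eq:norms}
2\mu^2\norm f^2\le D(f),\qquad(1+\lambda)\norm y^2\le D(f),\qquad\norm\delta^2\le2D(f).
\end{equation}

Now consider the homogeneous part of \eqref{eq:td} along an admissible sequence:
\begin{equation}\label{eq:hom}
\zeta_{k+1}=\zeta_k-\alpha e_k\delta_k,\qquad\delta_k=(p_k-\gamma p_{k+1})^\tp\zeta_k,\qquad k\ge0.
\end{equation}
The predictions $x_k=p_k^\tp\zeta_k$ satisfy
\begin{equation}\label{eq:x}
x_k-\gamma x_{k+1}=(1+\alpha\gamma r_k)\delta_k,\qquad k\ge0.
\end{equation}
The next lemma links this recursion to the two forms.

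\begin{lemma}\label{le:energy}
Let $T\ge0$, and let $p$ be admissible with $p_k=0$ for $k>T$. Generate $\delta_k$ by \eqref{eq:hom} for $k\ge0$, and set $\delta_k=0$ for $k<0$. Let $f$ and $y$ correspond to $\delta$ through \eqref{eq:filters}. Then
\begin{equation}\label{eq:energy}
\norm{\zeta_0}^2-\norm{\zeta_{T+1}}^2=\alpha\big(D(f)-\alpha Q_p(f)\big)+2\alpha\beta y_0\Big(e_{-1}-\frac{\gamma p_0}{1-\gamma\beta}\Big)^\tp\zeta_0 .
\end{equation}
\end{lemma}
\begin{proof}
Set $\zeta_k=\zeta_0$ and $x_k=p_k^\tp\zeta_0$ for $k<0$. Then $\zeta_{k+1}=\zeta_k-\alpha e_k\delta_k$ holds on all of $\Z$. We have $y_k=0$ for $k>T$ and $y_k=\beta^{-k}y_0$ for $k\le0$. Hence $f_{-1}=\beta y_0/(1-\gamma\beta)$, and all the sums below converge absolutely.

Define $w_k=\zeta_k-\alpha\beta e_{k-1}y_k$. Then
\[
w_{k+1}=\zeta_k-\alpha e_ky_k=w_k-\alpha p_ky_k,\qquad p_k^\tp w_k=x_k-\alpha\beta r_{k-1}y_k .
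\]
Also, $w_{T+1}=\zeta_{T+1}$ and $w_k\to\zeta_0$ as $k\to-\infty$. Summing $\norm{w_k}^2-\norm{w_{k+1}}^2$ yields
\begin{equation}\label{eq:tele}
\frac{\norm{\zeta_0}^2-\norm{\zeta_{T+1}}^2}{\alpha}=2\sum x_ky_k-\alpha\sum\big(\norm{p_k}^2+2\beta r_{k-1}\big)y_k^2 .
\end{equation}
The negative indices give $\sum_{k<0}x_ky_k=\beta y_0e_{-1}^\tp\zeta_0$. For the others, summation by parts and \eqref{eq:x} give
\[
\sum_{k\ge0}x_ky_k=\sum_{k\ge0}f_k(x_k-\gamma x_{k+1})-\gamma f_{-1}x_0=\tfrac12D(f)+\alpha\gamma\sum r_kf_k\delta_k-\gamma f_{-1}x_0 .
\]
Finally, a shift of index and the relation $\gamma f_{k-1}+y_k=f_k$ show that
\[
\sum\big[\gamma r_kf_k\delta_k-\beta r_{k-1}y_k^2\big]=\sum\big[\gamma r_kf_k-\beta r_{k-1}(\gamma f_{k-1}+y_k)\big]y_k=\sum b_kf_ky_k .
\]
Substituting these three formulas into \eqref{eq:tele} proves \eqref{eq:energy}.
\end{proof}

\subsection{The Exact Threshold for Mean Square Stability}
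We first show that stepsizes below $\alpha^*$ are safe along every path.

\begin{lemma}\label{le:path}
Let $0<\alpha<\alpha^*$. Set $c=1-\alpha/\alpha^*$ and $K=1+8\alpha/(ch^2)$. For all features $p_0,p_1,\ldots$ in the unit ball and every initial trace with $\norm{e_{-1}}\le1/h$, the recursion \eqref{eq:hom} satisfies
\[
\sup_{k\ge0}\norm{\zeta_k}\le K\norm{\zeta_0},\qquad\sum_{k\ge0}\delta_k^2\le\frac{4K}{\alpha c}\norm{\zeta_0}^2 .
\]
\end{lemma}
\begin{proof}
Setting $p_k=he_{-1}$ for $k<0$ gives an admissible sequence with the prescribed initial trace. Fix $T$ and replace $p_k$ by $0$ for $k>T$. This changes neither $\zeta_0,\ldots,\zeta_T$ nor $\delta_0,\ldots,\delta_{T-1}$. We apply Lemma~\ref{le:energy} to the truncated sequence.

By \eqref{eq:star}, we have $D(f)-\alpha Q_p(f)\ge cD(f)$. Since $y_0^2\le D(f)$ and $1-\gamma\beta\ge h$, the last term of \eqref{eq:energy} has absolute value at most
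\[
\frac{4\alpha}h\sqrt{D(f)}\,\norm{\zeta_0}\le\frac{\alpha c}2D(f)+\frac{8\alpha}{ch^2}\norm{\zeta_0}^2 .
\]
Together with \eqref{eq:norms}, this gives $\norm{\zeta_{T+1}}^2+\frac{\alpha c}4\norm\delta^2\le K\norm{\zeta_0}^2$. The second claim follows because $T$ is arbitrary. For the first claim, the Cauchy--Schwarz inequality gives
\[
\norm{\zeta_T}^2\le\Big(\norm{\zeta_{T+1}}+\frac\alpha h|\delta_T|\Big)^2\le\Big(1+\frac{4\alpha}{ch^2}\Big)\Big(\norm{\zeta_{T+1}}^2+\frac{\alpha c}4\delta_T^2\Big)\le K^2\norm{\zeta_0}^2 .\qedhere
\]
\end{proof}

The supremum in \eqref{eq:star} treats $p$ and $f$ as unrelated, although the dynamics tie them together. We next show that nothing is lost in this relaxation: one extra feature coordinate can reproduce any finitely supported sequence of TD errors to arbitrary accuracy.

Call a finite list $p_0,\ldots,p_J$ in the unit ball a \emph{closed word} if the trace started from $e_{-1}=0$ satisfies $e_J=0$. Its \emph{product} is $H_J\cdots H_0$, where $H_k=I-\alpha e_k(p_k-\gamma p_{k+1})^\tp$. Since $H_J=I$, the product does not depend on the feature that follows the word.

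\begin{lemma}\label{le:word}
If $\alpha>\alpha^*$, then the product of some closed word has a real eigenvalue greater than $1$.
\end{lemma}
\begin{proof}
\emph{Step 1: an expanding product.} Choose $p$ and $f$ with $\alpha Q_p(f)>D(f)$. Both forms are continuous on $\ell^2$, so we may take $f$ finitely supported. Then $Q_p(f)$ involves finitely many $p_k$ and $e_k$. These change arbitrarily little if we shrink $p$ slightly and set $p_k=0$ for all large $|k|$. After shifting indices, we may therefore assume that $p$ is supported in $[0,T]$, that $\norm{p_k}<1$, and that $f$ is supported in $[1,T-1]$. The sequence $\delta$ defined by \eqref{eq:filters} is then supported in $[0,T]$, and $y_0=0$.

Set $z_0=0$ and $z_{k+1}=z_k-\alpha e_k\delta_k$. Let $u_k=0$ outside $[0,T]$, and define the remaining scalars $u_k$ backwards by
\[
u_k-\gamma u_{k+1}=\delta_k-(p_k-\gamma p_{k+1})^\tp z_k,\qquad k=T,\ldots,0 .
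\]
For small $\epsilon>0$, the sequence $p_k^\epsilon=(p_k,\epsilon u_k)$ is admissible. Run \eqref{eq:hom} along $p^\epsilon$ from $\zeta_0^\epsilon=(0,1/\epsilon)$, and write $\zeta_k^\epsilon=(z_k^\epsilon,t_k^\epsilon/\epsilon)$. The recursion becomes
\begin{gather*}
\delta_k^\epsilon=(p_k-\gamma p_{k+1})^\tp z_k^\epsilon+(u_k-\gamma u_{k+1})t_k^\epsilon,\\
z_{k+1}^\epsilon=z_k^\epsilon-\alpha e_k\delta_k^\epsilon,\qquad
t_{k+1}^\epsilon=t_k^\epsilon-\alpha\epsilon^2\delta_k^\epsilon\sum_{j\ge0}\beta^ju_{k-j}.
\end{gather*}
Its solution is polynomial in $\epsilon$. At $\epsilon=0$, it is $(z_k^0,t_k^0,\delta_k^0)=(z_k,1,\delta_k)$. As $\epsilon\to0$, the sequences of Lemma~\ref{le:energy} therefore satisfy $\delta^\epsilon\to\delta$ and $f^\epsilon\to f$ in $\ell^2$, and $y_0^\epsilon\to0$. The coefficients of $Q_{p^\epsilon}$ converge uniformly to those of $Q_p$. The last term of \eqref{eq:energy} equals $-2\alpha\beta\gamma u_0y_0^\epsilon/(1-\gamma\beta)$, which tends to $0$. Hence
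\[
\norm{\zeta_0^\epsilon}^2-\norm{\zeta_{T+1}^\epsilon}^2\longrightarrow\alpha\big(D(f)-\alpha Q_p(f)\big)<0 .
\]
Fix a small $\epsilon$ and rename $p^\epsilon$ as $p$. The matrix $M_0=H_T\cdots H_0$ then has norm greater than $1$.

\emph{Step 2: closing the word.} Append to $p_0,\ldots,p_T$ a block of $L\ge1$ zero vectors, followed by the vector $-\beta^{L+1}e_T$. For large $L$ this is a closed word. Its product is $M=(I-\alpha\gamma\beta^{2L+1}e_Te_T^\tp)M_0$, so $\norm M>1$ for large $L$.

\emph{Step 3: from a norm to an eigenvalue.} Choose a unit vector $v$ with $\Lambda=\norm{Mv}>1$. There is a symmetric orthogonal matrix $\Omega$, either a reflection or the identity, such that $Mv=\Lambda\Omega v$. Multiplying every vector of the word by $\Omega$ gives a closed word with product $\Omega M\Omega$. The concatenation of the two words is closed, and its product satisfies $(\Omega M\Omega)Mv=\Lambda\Omega Mv=\Lambda^2v$.
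\end{proof}

These two lemmas lead to our main result.

\begin{theorem}\label{th:exact}
Let $\gamma\in(0,1)$ and $\lambda\in[0,1]$, and define $\alpha^*$ by \eqref{eq:star}.
\begin{enumerate}
\item If $0<\alpha<\alpha^*$, then TD($\lambda$) is MSS on every instance, and $\norm{\Phi_{k,j}}\le K$ on every sample path, with $K$ as in Lemma~\ref{le:path}. The recursion \eqref{eq:td} has a stationary solution $\bar\theta_k$ with finite moments of all orders. For every $q\ge2$ and every fixed initial condition, $\E\norm{\theta_k-\theta_\pi}^q$ converges exponentially to $\E\norm{\bar\theta_0-\theta_\pi}^q$.
\item If $\alpha>\alpha^*$, then there are an instance with $R=0$ and an initial condition with $e_{-1}=0$ for which $\norm{\theta_k}$ grows exponentially almost surely. In particular, TD($\lambda$) is not MSS on this instance.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} The pathwise bound is Lemma~\ref{le:path}, started at time $j$. In what follows, $C$ denotes constants that may depend on the instance and on $(\alpha,\gamma,\lambda)$, but not on $(s_0,e_{-1},\zeta_0)$.

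Let $p_k=\phi(s_k)$ and $\zeta_k=\Phi_{k,0}\zeta_0$. Since $x_k$ is bounded, \eqref{eq:x} gives $x_k=\sum_{j\ge0}\gamma^j(1+\alpha\gamma r_{k+j})\delta_{k+j}$. Young's convolution inequality and Lemma~\ref{le:path} then show that, on every path,
\begin{equation}\label{eq:l2}
\sum_{k\ge0}(x_k^2+\delta_k^2)\le C\norm{\zeta_0}^2 .
\end{equation}
By irreducibility, there is $n$ such that, given $s_0,\ldots,s_j$, the list $s_j,\ldots,s_{j+n}$ contains every state with probability at least $1/2$. For $i\ge j$ we have
\[
|\phi(s_i)^\tp\zeta_j|\le|x_i|+\frac\alpha h\sum_{t=j}^{i-1}|\delta_t| .
\]
The features span $\R^d$. Hence $\norm{\zeta_j}^2\le C\sum_{i=j}^{j+n}(x_i^2+\delta_i^2)$ whenever the list contains every state. Since $\zeta_j$ is determined by $s_0,\ldots,s_j$, it follows that $\E\norm{\zeta_j}^2\le2C\,\E\sum_{i=j}^{j+n}(x_i^2+\delta_i^2)$. We sum over $j$, and use \eqref{eq:l2} and the pathwise bound, to get
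\[
(k+1)\,\E\norm{\zeta_k}^2\le K^2\sum_{j=0}^k\E\norm{\zeta_j}^2\le C\norm{\zeta_0}^2 .
\]
Thus there is $L$ with $\E\norm{\zeta_L}^2\le\frac12\norm{\zeta_0}^2$ for all $(s_0,e_{-1},\zeta_0)$. The process $(s_k,e_{k-1},\zeta_k)$ is Markov, so this inequality can be iterated. Summing over an orthonormal basis of initial vectors, and using the pathwise bound again, we obtain
\begin{equation}\label{eq:decay}
\E\norm{\Phi_{k,j}}^q\le dK^q\,2^{-\lfloor(k-j)/L\rfloor},\qquad q\ge2 .
\end{equation}
This proves MSS. Unrolling \eqref{eq:td} and applying Minkowski's inequality also gives $\sup_k\E\norm{\theta_k}^q<\infty$ for every $q$.

Let $(\bar s_k)_{k\in\Z}$ be the stationary chain. Let $\bar e_k=\sum_{j\ge0}\beta^j\phi(\bar s_{k-j})$, and let $\bar\Phi_{k,j}$ be the corresponding products. By \eqref{eq:decay}, the series
\[
\bar\theta_k=\alpha\sum_{j<k}\bar\Phi_{k,j+1}R(\bar s_j)\bar e_j
\]
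converges in every $L^q$, and it defines a stationary solution of \eqref{eq:td}.

Run $s_k$ and $\bar s_k$ independently until their first meeting time $\tau\ge0$, and together afterwards. By Assumption~\ref{as:1}, $\tau$ has an exponential tail. Put $i=\lfloor k/2\rfloor$. On the event $\{\tau\le i\}$, we have $\norm{e_j-\bar e_j}\le2\beta^{j-i}/h$ for $j\ge i$. Subtracting the two recursions on this event gives
\[
\norm{\theta_k-\bar\theta_k}\le\norm{\Phi_{k,i}}\,\norm{\theta_i-\bar\theta_i}+C\sum_{j=i}^{k-1}\beta^{j-i}\norm{\Phi_{k,j+1}}\big(1+\norm{\bar\theta_j}\big).
\]
By H\"older's inequality, \eqref{eq:decay}, and the uniform moment bounds, the right side is exponentially small in every $L^q$. The same is true of $\norm{\theta_k-\bar\theta_k}\mathbf 1_{\{\tau>i\}}$, by H\"older's inequality and the tail of $\tau$. Thus $\theta_k-\bar\theta_k\to0$ exponentially in every $L^q$, and the convergence of moments follows.

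\emph{Part 2.} Take the closed word of Lemma~\ref{le:word}, with eigenvector $v$ and eigenvalue $\Lambda^2>1$. Create one state for each position in the word, with the corresponding vector as its feature. Add a state $o$ with $\phi(o)=0$. From $o$, the chain stays at $o$ with probability $1/2$. Otherwise it passes through the word in order and returns to $o$. This chain is irreducible and aperiodic.

Each $H_k-I$ maps into the span of the features. Hence $(\Lambda^2-1)v$, and therefore $v$, lies in this span. We take the span as the parameter space, so that Assumption~\ref{as:1} holds.

Let $R=0$, $s_0=o$, $e_{-1}=0$, and $\theta_0=v$. The trace vanishes at every visit to $o$. After $m$ passes through the word, the iterate is therefore $\Lambda^{2m}v$. During the $m$-th pass its norm is at least a fixed multiple of $\Lambda^{2m}$, because the product that remains to be applied is one of finitely many matrices. By the strong law of large numbers, the number of passes grows linearly in $k$ almost surely. This proves the exponential growth, and Fatou's lemma rules out MSS.
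\end{proof}

For $\lambda=0$, MSS is equivalent to feasibility of the coupled Lyapunov SDP stated in \cite[Proposition~3]{guohu}. Theorem~\ref{th:exact} thus shows that this SDP is feasible for all instances when $\alpha<\alpha^*$, and infeasible for some instance when $\alpha>\alpha^*$. Compared with \cite[Theorem~3]{guohu}, our result needs no knowledge of the chain, covers all $\lambda$ and all moments, and has a converse. A bound tailored to one instance can still exceed $\alpha^*$ on that instance, and the convergence rate necessarily depends on the instance. The statement on all moments uses the structure of TD learning, since general linear stochastic approximation can have infinite stationary moments \cite{srikant}.

\subsection{Explicit Bounds and Finite Programs for the Threshold}
Upper bounds on $\alpha^*$ come from test sequences in \eqref{eq:star}. Periodic $p$ and $f$ may be used. Indeed, if $f$ is set to zero outside a long window, then the two ends contribute bounded amounts to each form. Hence $1/\alpha^*\ge\bar Q/\bar D$, where $\bar Q$ and $\bar D$ are the averages of the summands over one period.

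\begin{theorem}\label{th:order}
For all $\gamma\in(0,1)$ and $\lambda\in[0,1]$,
\[
\frac{\mu h}2\le\left(\frac1{1+\lambda}+\frac{\gamma\sqrt{2(1+\lambda)}}{\mu h}\right)^{-1}\le\alpha^*(\gamma,\lambda)\le8\mu h .
\]
\end{theorem}
\begin{proof}
We have $Q_p(f)\le\norm y^2+2\gamma(1+\lambda)\norm f\norm y/h$, so the middle inequality follows from \eqref{eq:norms}. The first inequality follows by adding
\[
\frac{\mu h}{1+\lambda}\le\mu\le\frac{\eta+h}2\qquad\text{and}\qquad\gamma\sqrt{2(1+\lambda)}\le\frac{\gamma(3+\lambda)}2=2-\frac{3\eta+h}2 .
\]

For the last inequality, take $f_k=1+t(-1)^k$ with $t>0$. Then
\begin{gather*}
y_k=\eta+(1+\gamma)t(-1)^k,\qquad f_ky_k=\eta+(1+\gamma)t^2+2t(-1)^k,\\
\bar D=2\mu^2+2(1+\gamma)(1+\beta)t^2 .
\end{gather*}
If $r_k=\bar r-\tilde r(-1)^k$, then the average of $-2b_kf_ky_k$ is
\begin{equation}\label{eq:avg}
4t(\gamma+\beta)\tilde r-2(\gamma-\beta)\bar r\big(\eta+(1+\gamma)t^2\big).
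\end{equation}
For $t=\mu/2$ we have $\bar D\le4\mu^2$. With this value of $t$, it is therefore enough to obtain $\bar Q\ge\mu/(2h)$.

First let $p$ have period $4$, with $(p_0,p_1,p_2,p_3)=(1,-1,-1,1)$. Then $r$ has period $2$, with $r_0=-(1+\beta)/(1+\beta^2)$ and $r_1=(1-\beta)/(1+\beta^2)$. Thus $\bar r\le0$ and $\tilde r=1/(1+\beta^2)$, and \eqref{eq:avg} gives
\[
\bar Q\ge(1+\gamma)^2t^2+\frac{4t(\gamma+\beta)}{1+\beta^2}.
\]
Letting $t\to\infty$ shows that $\alpha^*\le2$. This settles the case $\gamma\le1/2$, where $\mu h\ge\eta^2\ge1/4$. If $\gamma\ge1/2$ and $\beta\le2/3$, then
\[
4h(\gamma+\beta)-(1+\beta^2)\ge1+2\beta-5\beta^2\ge0,
\]
so $t=\mu/2$ gives $\bar Q\ge\mu/(2h)$.

It remains to treat $\beta\ge2/3$. Let $p$ have period $2$, with $(p_0,p_1)=(1,0)$. Then $r_0=0$ and $r_1=\beta/(1-\beta^2)\ge2/(5h)$, so $\bar r=\tilde r=r_1/2$. Take $t=\mu/2$. Since $\eta\le\mu\le1/3$ and $\gamma-\beta\le1/3$, formula \eqref{eq:avg} gives
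\[
\bar Q\ge r_1\Big[\mu(\gamma+\beta)-(\gamma-\beta)\Big(\eta+\frac{\mu^2}2\Big)\Big]\ge r_1\mu\Big[2\beta-\frac{\gamma-\beta}6\Big]\ge\frac54r_1\mu\ge\frac\mu{2h}.\qedhere
\]
\end{proof}

The order of the threshold thus moves from $(1-\gamma)^{1/2}$ at $\lambda=0$ to $(1-\gamma)^2$ at $\lambda=1$. A trace can be $1/h$ times as long as a feature, which might suggest multiplying the TD(0) stepsize by $h$. Theorem~\ref{th:order} shows that the correct factor is $h^{3/2}$. The test sequences above are scalar, so the construction in Lemma~\ref{le:word} gives divergence with $d\le2$ whenever $\alpha>8\mu h$.

The threshold can also be approximated to any accuracy. Define $\alpha_T$ as in \eqref{eq:star}, but with $f$ supported in $[1,T]$. For such $f$, the form $Q_p(f)$ is a linear function of the Gram matrix of $he_0,p_1,\ldots,p_{T+1}$. This matrix ranges over all positive semidefinite matrices with diagonal entries at most $1$. Hence $1/\alpha_T$ is the value of a finite program. It is an SDP for fixed $f$ and a generalized eigenvalue problem for a fixed Gram matrix, although we do not claim joint convexity.

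\begin{proposition}\label{pr:finite}
For every $T\ge1$, we have $1-130/(\mu T)^2\le\alpha^*/\alpha_T\le1$.
\end{proposition}
\begin{proof}
The upper bound is immediate. For the lower bound, we use the IMS localization argument from the theory of Schr\"odinger operators \cite{cycon}. Let $\chi_k=\sqrt{2/(T+1)}\sin(k\pi/(T+1))$ for $1\le k\le T$, and $\chi_k=0$ otherwise. Then $\sum\chi_k^2=1$ and $\sum\chi_k\chi_{k-1}=1-\xi$, where $\xi=1-\cos(\pi/(T+1))\le5/T^2$.

Put $f_k^{(j)}=\chi_{k-j}f_k$. Both forms are tridiagonal. The coefficient of $f_kf_{k-1}$ is $-2(\gamma+\beta)$ in $D$ and $2\gamma(b_k-\norm{p_k}^2)$ in $Q_p$. These are bounded in absolute value by $4$ and $6/h$, respectively. Therefore,
\[
Q_p(f)-\frac{6\xi}h\norm f^2\le\sum_jQ_p(f^{(j)})\le\frac1{\alpha_T}\sum_jD(f^{(j)})\le\frac{D(f)+4\xi\norm f^2}{\alpha_T}.
\]
We have $\norm f^2\le D(f)/(2\mu^2)$ and $\alpha_T\ge\alpha^*$, and Theorem~\ref{th:order} gives $1/h\le8/\alpha^*$. Dividing by $D(f)$ and taking the supremum yields $1/\alpha^*\le1/\alpha_T+26\xi/(\mu^2\alpha^*)$.
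\end{proof}

\subsection{LMIs for the Sharp Constant}
We now study long traces, for which $h$ is small. In this subsection, constants in $O(\cdot)$ are absolute unless stated otherwise. For admissible $p$, define
\[
m_k=he_k,\qquad a_k=\norm{m_k},\qquad\rho_k=hr_k=p_{k+1}^\tp m_k,\qquad\Delta_k=\rho_k-\rho_{k-1}.
\]
Then $|\rho_k|\le a_k\le1$ and $m_{k+1}=m_k+h(p_{k+1}-m_k)$. We replace \eqref{eq:star} by the simpler problem
\[
\kappa=\sup_{p,\,f\ne0}\frac{X_p(f)}{N(f)},\qquad X_p(f)=-\mu\sum\Delta_kf_kg_k,\qquad N(f)=\norm g^2+\mu^2\norm f^2 .
\]

\begin{lemma}\label{le:reduce}
For $h\le1/2$, we have $\mu h/\alpha^*=\kappa+O(h)$.
\end{lemma}
\begin{proof}
We have $(2-2h)N\le D\le2N$ and $|X_p|\le N$. It is therefore enough to show that $\mu hQ_p=2X_p+O(h)N$. By \eqref{eq:norms}, we have $\mu h\sum\norm{p_k}^2y_k^2=O(h)N$ and $\mu\norm f\norm y=O(N)$. Moreover, $hb_k=\Delta_k+O(h)$ and $y_k=g_k+\eta f_{k-1}$. Hence
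\[
\mu hQ_p(f)=2X_p(f)-2\mu\eta\sum\Delta_kf_kf_{k-1}+O(h)N(f).
\]
Summation by parts gives $\sum\Delta_kf_kf_{k-1}=-\sum\rho_kf_k(g_k+g_{k+1})$. The middle term is thus at most $4\eta\mu\norm f\norm g\le2hN(f)$ in absolute value.
\end{proof}

To bound $\kappa$ from above, we use a scalar storage function $W_kf_k^2$. Fix $\sigma>0$ and $\epsilon\ge0$. Suppose a bounded sequence $W$ satisfies the LMIs
\begin{equation}\label{eq:lmi}
\bmat{1-W_{k-1}&\sigma\Delta_k/2+W_{k-1}/\mu\\[2pt] \sigma\Delta_k/2+W_{k-1}/\mu&1+(W_k-W_{k-1})/\mu^2}\succeq-\epsilon I\qquad\text{for all }k.
\end{equation}
The quadratic form of this matrix at $(g_k,\mu f_k)$ equals
\[
g_k^2+\mu^2f_k^2+\sigma\mu\Delta_kf_kg_k+W_kf_k^2-W_{k-1}f_{k-1}^2 .
\]
Summing over $k$ gives $\sigma X_p(f)\le(1+\epsilon)N(f)$. The next lemma solves \eqref{eq:lmi} analytically.

\begin{lemma}\label{le:lmi}
Let $\nu=\mu/h$. Suppose that $\sigma\in[2,3]$ and $c_0\in[0,1]$ satisfy
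\begin{equation}\label{eq:poly}
\sigma^2a^2(1-a)+\tfrac19\sigma^4\nu^2(a^3-c_0)^2\le1\qquad\text{for all }a\in[0,1].
\end{equation}
Then \eqref{eq:lmi} is feasible with $\epsilon=O(h)$ for every admissible $p$. Consequently, $\kappa\le1/\sigma+O(h)$.
\end{lemma}
\begin{proof}
Define
\[
\omega_k=-\tfrac13\sigma^2\nu(a_k^3-c_0),\qquad\psi_k=\tfrac12\sigma^2a_k+\sigma\omega_k,\qquad W_k=\mu\omega_{k+1}+\mu^2\psi_k\rho_k .
\]
Since $\nu\le1$, the sequences $a_k$, $\omega_k$, and $\psi_k$ are $O(1)$ and have increments $O(h)$. The function $m\mapsto\norm m^3$ has gradient $3\norm m\,m$, which is $6$-Lipschitz on the unit ball. Hence $a_{k+1}^3-a_k^3=3ha_k(\rho_k-a_k^2)+O(h^2)$. Using $\nu/\mu=1/h$, we find that the matrix in \eqref{eq:lmi} differs entrywise by $O(h)$ from
\[
\bmat{1&Y_k\\Y_k&Z_k},\qquad Y_k=\tfrac12\sigma\Delta_k+\omega_k,\qquad Z_k=1+\sigma^2(a_k^3-a_k\rho_k)+\psi_k\Delta_k .
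\]
It remains to show that $Z_k\ge Y_k^2-O(h)$.

Any $\rho,\rho'\in[-a,a]$ satisfy $(\rho-\rho')^2\le2a|\rho-\rho'|\le2a(2a-\rho-\rho')$. Applying this to $\rho_k$ and $\rho_{k-1}$ with $a=a_k+2h$ gives
\[
\Delta_k^2\le4a_k(a_k-\rho_k)+2a_k\Delta_k+O(h).
\]
Thus $Y_k^2\le\sigma^2(a_k^2-a_k\rho_k)+\psi_k\Delta_k+\omega_k^2+O(h)$. By \eqref{eq:poly}, we conclude that
\[
Z_k-Y_k^2\ge1-\sigma^2a_k^2(1-a_k)-\omega_k^2-O(h)\ge-O(h).\qedhere
\]
\end{proof}

The function $a^2(1-a)$ attains its maximum $4/27$ on $[0,1]$ at $a=2/3$. This determines both the constant and the worst feature pattern in the following result.

\begin{theorem}\label{th:const}
There is an absolute constant $C$ such that, for all $\gamma\in(0,1)$ and $\lambda\in[0,1]$,
\[
2-Ch\le\frac{\alpha^*(\gamma,\lambda)}{\mu h}\le\frac{3\sqrt3}2+Ch .
\]
If $1-\gamma\le(12/19)^2(1-\gamma\lambda)$, then
\[
\left|\frac{\alpha^*(\gamma,\lambda)}{\mu h}-\frac{3\sqrt3}2\right|\le Ch .
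\]
\end{theorem}
\begin{proof}
By Theorem~\ref{th:order}, $\alpha^*/(\mu h)$ lies in $[1/2,8]$. We may therefore assume $h\le1/2$, and taking reciprocals preserves errors of size $O(h)$. By Lemma~\ref{le:reduce}, it suffices to estimate $\kappa$.

Let $p$ repeat the pattern $(1,1,1,1,1,-1)$. Then $m_k=2/3+O(h)$ and $\Delta_k=\frac23(p_{k+1}-p_k)+O(h)$. The average of $(p_{k+1}-p_k)^2$ is $4/3$. Take $f_k=1-\frac{\sqrt3}2\mu p_{k+1}$, so that $g_k=-\frac{\sqrt3}2\mu(p_{k+1}-p_k)$. The period averages of the summands of $X_p$ and $N$ are $\mu^2(4\sqrt3/9+O(h))$ and $\mu^2(2+O(h))$, respectively. Hence $\kappa\ge2/(3\sqrt3)-O(h)$, which proves the upper bound on $\alpha^*$.

Next we check \eqref{eq:poly} for $\sigma=2$, $c_0=1/2$, and any $\nu\le1$. Its left side is at most
\[
4a^2(1-a)+\tfrac49-\tfrac{16}9a^3(1-a^3).
\]
For $a\le1/2$, this is at most $\frac12+\frac49<1$. For $a\ge1/2$, we have $a^3(1-a^3)\ge\frac12a^2(1-a)$, so it is at most $\frac{28}9\cdot\frac4{27}+\frac49<1$. Lemma~\ref{le:lmi} gives $\kappa\le1/2+O(h)$.

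Finally, take $\sigma^2=27/4$ and $c_0=8/27$. We have
\[
1-\sigma^2a^2(1-a)=\sigma^2\big(a-\tfrac23\big)^2\big(a+\tfrac13\big),\qquad a^3-c_0=\big(a-\tfrac23\big)\big(a^2+\tfrac23a+\tfrac49\big).
\]
Thus \eqref{eq:poly} follows from $\frac34\nu^2(a^2+\frac23a+\frac49)^2\le a+\frac13$. The left side is convex on $[0,1]$, so only the endpoints need to be checked. The inequality holds at $a=0$ because $\nu\le1$. At $a=1$, it is equivalent to $\eta/h=\nu^2\le(12/19)^2$. Under this condition, Lemma~\ref{le:lmi} gives $\kappa\le2/(3\sqrt3)+O(h)$.
\end{proof}

Some restriction on $\eta/h$ is needed for the constant $3\sqrt3/2\approx2.598$, because TD(1) has a strictly smaller one.

\begin{proposition}\label{pr:bessel}
Let $j_0\approx2.405$ be the first positive zero of the Bessel function $J_0$. Then
\[
\limsup_{\gamma\to1}\frac{\alpha^*(\gamma,1)}{(1-\gamma)^2}\le j_0 .
\]
\end{proposition}
\begin{proof}
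Here $\mu=h=1-\gamma$. Let $p_k=1$ for $k\le0$ and $p_k=(-1)^k$ for $k>0$. Then $\Delta_k=0$ for $k<0$, and $\Delta_k=2p_{k+1}\exp(-hk)+O(h)$ for $k\ge0$.

Take smooth compactly supported functions $U$ and $V$, with $V$ supported in $(0,\infty)$. Set $f_k=U(hk)-hV(hk)p_{k+1}$. Then $g_k=hU'(hk)-2hV(hk)p_{k+1}+O(h^2)$, with a constant depending on $U$ and $V$. Up to $O(h)$, the quantities $X_p(f)/h$ and $N(f)/h$ are Riemann sums. Their parts with the alternating factor $p_{k+1}$ vanish as $h\to0$. Therefore,
\[
\liminf_{h\to0}\kappa\ge\frac{4\int_0^\infty\exp(-t)\,UV\,dt}{\int_\R(U'^2+U^2+4V^2)\,dt}.
\]
By density, this extends to all nonzero pairs $(U,V)\in H^1(\R)\times L^2(0,\infty)$.

Choose $U(t)=J_1(j_0)\exp(t)$ for $t\le0$ and $U(t)=J_1(j_0\exp(-t))$ for $t\ge0$. The identity $xJ_1'(x)+J_1(x)=xJ_0(x)$ shows that $U$ is continuously differentiable. Bessel's equation gives $U''=(1-j_0^2\exp(-2t)\mathbf 1_{\{t>0\}})U$. Let $B=\int_0^\infty\exp(-2t)U^2\,dt$. Since $U$ and $U'$ decay exponentially, integration by parts gives $\int_\R(U'^2+U^2)\,dt=j_0^2B$. With $V=\frac12j_0\exp(-t)U$ on $(0,\infty)$, the ratio above equals $2j_0B/(2j_0^2B)=1/j_0$. Lemma~\ref{le:reduce} completes the proof.
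\end{proof}

\section{Conclusion and Future Work}
We have characterized the constant stepsizes for which TD($\lambda$) with linear function approximation is mean square stable on every instance, apart from the single value $\alpha=\alpha^*$. The threshold has order $(1-\gamma)^{1/2}(1-\gamma\lambda)^{3/2}$ uniformly in $\gamma$ and $\lambda$. For long traces, its leading constant is $3\sqrt3/2$ when $(1-\gamma)/(1-\gamma\lambda)\le(12/19)^2$. For larger ratios we have only located the constant in $[2,3\sqrt3/2]$, and in $[2,j_0]$ for TD(1). Its exact value in that range remains open, as do sharp convergence rates for stepsizes near the threshold.

\end{document}
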